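# Minimax Adaptive Tracking of High-Dimensional ARMA Models with Binary-Valued Observations and Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an ARMA model can track a reference through one binary sensor with a fixed nonzero threshold when the noise distribution is unknown. The model is stable and minimum phase. Its orders are arbitrary and unknown, while its stability margin, gain bounds and gain sign are known. The noise is i.i.d. with median zero, and only a lower bound on its density is known. For every bounded reference, the minimax cumulative squared tracking error equals, up to logarithmic factors, the value of an explicit convex matching program built from the reference. An online algorithm attains this value. A parallel result holds for dependent, time-varying noise with conditional median zero. The value is at most of order $\sqrt{n\ln n}$, and every exponent in $[0,1/2]$ occurs. For a sinusoid of almost any frequency in i.i.d. noise, the exponent is $1/2$, $1/6$ or $1/4$ according as the sinusoid misses, touches or crosses the threshold.

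## 1 Introduction

A binary sensor reports only whether a noisy output lies below a threshold. The standard recursive algorithms for such sensors compare each bit with its predicted probability (Guo and Zhao, 2013; Zhang et al., 2022). They therefore need the distribution function of the noise, which is hard to measure when the binary sensor is the only one available.

For ARMA models the past outputs in the regressor are hidden as well. Wang et al. (2023) and Li et al. (2024) estimated the parameters and the outputs jointly. The latter obtained the mean square rate $O(1/k)$ in any dimension, for a known noise distribution and small autoregressive coefficients. They asked what happens when the noise variance is unknown, and how to pass from identification to adaptive tracking.

Tracking with binary observations has been studied for gain systems (Guo et al., 2012) and FIR systems (Zhao et al., 2013; Wang et al., 2021). The closest work is Zhang and Guo (2024). For stable minimum-phase ARMA models and any bounded reference, they bound the cumulative squared error, or regret, by $n^{\delta}$ times a power of $\ln n$, with $\delta>1/2$. They need no prior bounds on the model, but they need the noise density. Unknown noise has been considered in identification. Wang et al. (2006) used periodic inputs and a parametrized distribution, and Guo et al. (2026) treated FIR systems with i.i.d. inputs and conditionally median-zero noise. We know of no earlier characterization of the tracking regret under an unknown noise distribution.

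Two kinds of experiment can be interpreted without that distribution. The controller can aim the output at the threshold and compare the bit with $1/2$. If the noise is i.i.d., it can also aim at the output of an earlier time and compare the two bits. Either experiment pulls the output away from the reference and so has a cost. We prove that, up to logarithmic factors, no controller does better than the best selection of these comparisons. Under Assumptions 1–3 below, the contributions are as follows.

i) For every bounded reference $r$, the minimax regret is determined up to logarithmic factors by the value $\Gamma_n(r)$ of a convex program over fractional matchings of time instants (Theorem 2). The constants do not depend on the orders, and the autoregressive coefficients need not be small.

ii) An online algorithm attains this regret when one scalar is tuned to $\Gamma_n(r)$ (Theorem 1). A version that knows neither the horizon nor the future reference satisfies a similar bound, with $\Gamma_n$ maximized over time shifts and horizons (Theorem 3).

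iii) We evaluate the program for periodic, random and sinusoidal references (Theorem 4). With a known distribution the regret is polylogarithmic for every reference (Remark 3). The polynomial rates are thus entirely the price of not knowing the noise.

Several ingredients are borrowed. The estimator is a projected Newton recursion (Hazan et al., 2007; Zhang et al., 2022) for a truncated impulse response, as in Zhang and Guo (2024). Querying at the predicted median goes back to Robbins and Monro (1951), and pairwise comparison under an unknown link to Han (1987). Our selection rule combines online leverage scores (Cohen et al., 2016) with a doubling test from streaming matching (Feigenbaum et al., 2005). The main new step is that the comparisons this rule rejects yield a second model and noise distribution that the controller cannot distinguish from the first.

Section 2 states the problem and defines $\Gamma_n$. Section 3 describes the algorithm, and Section 4 proves the upper and lower bounds. Section 5 gives examples and Section 6 concludes.

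## 2 Problem formulation

Consider the system
$$
y_k=A(z)y_{k-1}+B(z)u_k,\qquad s_k=I_{\{y_k+d_k\le C\}},\qquad k\ge1, \tag{1}
$$
initially at rest. Here $z$ is the delay operator, $A$ and $B$ are real polynomials of unknown degrees, and $d_k$ is the noise. Only the bit $s_k$ is observed. Write
$$G(z)=\frac{B(z)}{1-zA(z)}=\sum_{i\ge0}g_iz^i .$$

A controller chooses $u_k$ from $s_1,\dots,s_{k-1}$ and from internal randomness independent of the noise. Its regret for a deterministic reference $r=\{r_k\}$ is
$$J_n=\sum_{k=1}^n(y_k-r_k)^2 .$$

**Assumption 1.** There are known constants $0<h<1$ and $\kappa\ge2$ such that $1/\kappa\le|G(z)|\le\kappa$ for $|z|\le1/h$. Moreover, $g_0>0$.

**Assumption 2.** The threshold $C\ne0$ is known, and $|r_k|\le\bar r$ for a known $\bar r\ge|C|$.

Let $\Phi$ be the standard normal distribution function. Fix a known positive continuous function $f_0$ such that $f_0(x)\le\frac1{2\sigma}\Phi'\big(\frac{3x}{2\sigma}\big)$ for some $\sigma>0$.

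**Assumption 3.** The noise belongs to a specified one of the following two classes.

* *Case I.* The $d_k$ are i.i.d. with median zero and an unknown density $f\ge f_0$.
* *Case II.* The unknown conditional distribution functions $F_k(x)=P(d_k\le x\mid d_1,\dots,d_{k-1})$ satisfy, almost surely and for all $x$,
$$\operatorname{sgn}(x)\big(F_k(x)-\tfrac12\big)\ge\Big|\int_0^xf_0(t)\,dt\Big|.$$

**Remark 1.** Every stable minimum-phase model with $g_0>0$ satisfies Assumption 1 for some $h$ and $\kappa$. By Cauchy's estimate, the $i$th coefficients of $G$ and $1/G$ are at most $\kappa h^i$ in modulus. Their absolute sums are therefore at most $\kappa_1=\kappa/(1-h)$. If $C=0$, scaling $G$ and the noise together leaves the bits unchanged, which is why this value is excluded. The upper bound on $f_0$ keeps the noise class from being too thin and can always be met by decreasing $f_0$. Case II contains Case I and also allows dependent noise, or no noise at all.

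Our goal is to find the minimax regret
$$\mathcal J_n(r)=\inf_{\text{controllers}}\ \sup_{G,\ \text{noise}}EJ_n ,$$
where the supremum is taken under Assumptions 1 and 3. The controllers in the infimum may know $n$ and all of $r$, and may use unbounded inputs.

Throughout, $K$ denotes positive constants that depend only on $h,\kappa,C,\bar r,f_0,\sigma$ and may change between occurrences. We write $\|x\|_S^2=x^TSx$. For $n\ge2$, let $L$ be the least integer with $L\ge2$ and $h^L\le1/n$, so that $L$ is of order $\ln n$. Put
$$D=\operatorname{diag}(1,h^{-2},\dots,h^{-2(L-1)}),\qquad R_k=[r_k,\dots,r_{k-L+1}]^T,$$
with $r_k=0$ for $k\le0$. We represent the threshold by a symbol $\star$, with $r_\star=y_\star=C$, $R_\star=0$ and $s_\star=1/2$.

**Definition 1.** A *comparison* is a pair $e=(\star,k)$ with $1\le k\le n$ or, in Case I only, a pair $e=(j,k)$ with $1\le j<k\le n$. Its direction and cost are
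$$X_e=R_k-R_j,\qquad c_e=(r_k-r_j)^2 .$$
It *contains* the time $k$, and also $j$ if $j\neq\star$. We write $e<t$ if $k<t$. Weights $x_e\ge0$ form a *fractional matching* if, for each time, the comparisons containing it have total weight at most one. Define
$$
\Gamma_n(r)=\min_{\lambda\ge1,\ x}\Big\{\lambda+\sum_ex_ec_e+\sum_{k=1}^nR_k^TW_k^{-1}R_k\Big\},\qquad
W_k=D+\lambda I+\sum_{e<k}x_eX_eX_e^T, \tag{2}
$$
where $x$ ranges over fractional matchings.

**Remark 2.** Program (2) is convex. Its three terms represent the cost of initial probing, the cost of the comparisons, and the prediction error that remains. Taking $x=0$ and $\lambda=\sqrt{nL}$ shows that $\Gamma_n(r)\le K\sqrt{n\ln n}$ for every reference.

## 3 Identification and control algorithm

We describe one *run* with horizon $n$ and budget $\lambda\ge1$. Set
$$\mu=K_0\lambda L^5,\quad Q=D+\mu I,\quad U_0=\kappa(|C|+\kappa),\quad U=4\kappa_1(\bar r+\kappa_1U_0).$$
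The design constant $K_0\ge1$ is fixed in the proof of Theorem 1. All inputs will satisfy $|u_k|\le U$, so $|y_k|\le\kappa_1U$. The step size is
$$\gamma=1/\min\{f_0(x):|x|\le|C|+\kappa_1U\}.$$

### 3.1 Parameter estimation

Let $\theta=[g_0,\dots,g_{L-1}]^T$, $\phi_k=[u_k,\dots,u_{k-L+1}]^T$ and $\phi_\star=0$. Then
$$|y_k-\phi_k^T\theta|\le\kappa_1U/n. \tag{3}$$
By Parseval's identity on $|z|=1/h$, the vector $\theta$ lies in the convex compact set
$$\Theta=\{v\in\mathbb R^L: v_0\ge1/\kappa,\ \|v\|_D\le\kappa\}.$$

**Definition 2.** For $H\succ0$, let $\Pi_H(x)=\arg\min_{v\in\Theta}\|x-v\|_H$. This map is nonexpansive in $\|\cdot\|_H$.

Start from any $\hat\theta_0\in\Theta$ and $H_0=D$. To *aim at* a target $v$ at time $k$ means to solve $\phi_k^T\hat\theta_{k-1}=v$ for $u_k$ and clip the solution to $[-U,U]$.

To *execute* a comparison $(j,k)$, aim at $C$ if $j=\star$ and at $\phi_j^T\hat\theta_{k-1}$ otherwise. If no clipping occurs, update
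$$
\begin{cases}
\psi_k=\phi_k-\phi_j,\qquad H_k=H_{k-1}+\psi_k\psi_k^T,\\[2pt]
\hat\theta_k=\Pi_{H_k}\big\{\hat\theta_{k-1}+\gamma H_k^{-1}\psi_k(s_j-s_k)\big\}.
\end{cases} \tag{4}
$$
At all other times $\hat\theta_k=\hat\theta_{k-1}$ and $H_k=H_{k-1}$.

### 3.2 Selection of comparisons

The selection rule starts at a time $t_0$ with $V_{t_0}=Q$. It attaches a *mark* $\nu_k$ to each time and keeps $\nu_\star=0$. At time $k\ge t_0$ it does the following.

1. For each comparison $e=(j,k)$ with $j=\star$ or $j\ge t_0$, compute the score $w_e=\|X_e\|_{V_k^{-1}}$. Call $e$ *eligible* if
$$w_e>\max\{\sqrt{c_e/\lambda},\ 2\nu_j\}.$$
2. If none is eligible, set $\nu_k=1/n$ and $V_{k+1}=V_k$.
3. Otherwise *select* an eligible $e=(j,k)$ of largest score, breaking ties by a fixed rule. Set $V_{k+1}=V_k+X_eX_e^T$ and $\nu_k=\max\{w_e,1/n\}$. If $j\ne\star$, raise $\nu_j$ to $w_e$.

Put $\ell_k=R_k^TV_k^{-1}R_k$. The rule is deterministic and uses only the reference up to the current time.

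A time can belong to several selected comparisons, but each bit should enter (4) only once. We therefore thin the selection. Let
$$\bar w=2\bar r/\sqrt{1-h^2},\qquad M=1+\lceil\log_2(1+n\bar w)\rceil\le KL .$$
Give each time $i$ an independent label $l_i$, uniform on $\{1,\dots,M\}$. A selected comparison is *active* if, for each time $i$ it contains, it is the $l_i$th selected comparison containing $i$. Each time belongs to at most one active comparison.

### 3.3 Control law

*Probing phase.* A *block* has $L$ steps, and at its last step $k$ we execute $(\star,k)$. In a block of type $0$ the other inputs are zero. In a block of type $i$, $1\le i<L$, they are zero except for $u_{k-i}=1$. A *cycle* consists of one block of type $i$ and one of type $0$ for each $i=1,\dots,L-1$. We apply $\lceil\mu\rceil$ cycles. This takes
$$N=2L(L-1)\lceil\mu\rceil\le4L^2\mu$$
steps, with all inputs bounded by $U_0$.

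*Tracking phase.* Start the selection rule at $t_0=N+1$. At time $k$, execute the comparison selected at that time if there is one and it is active. Otherwise aim at $r_k$. The run *expires* after the first step $k$ at which $\sum_{i=N+1}^k\ell_i>\lambda$. In any case it ends by time $n$.

## 4 Properties of the algorithm

Write $\tilde\theta_k=\theta-\hat\theta_k$. The constants in the next four lemmas do not depend on $\lambda$ or $\mu$. The first lemma is the usual determinant bound (cf. Lai and Wei, 1982).

**Lemma 1.** Let $v_1,\dots,v_n\in\mathbb R^L$ have entries bounded by $K$. If $S_0\succeq D$ and $S_k=S_{k-1}+v_kv_k^T$, then $\sum_{k=1}^nv_k^TS_{k-1}^{-1}v_k\le KL^2$.

**Lemma 2.** Apply the selection rule from any $t_0$ up to time $n$, with any $\lambda\ge1$ and $\mu\ge0$. Let $\nu_k$ be the final marks.

(a) Each time belongs to at most $M$ selected comparisons.

(b) $\sum_k\nu_k^2\le KL^2$ and $\sum_{e\text{ selected}}c_e\le K\lambda L^2$.

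(c) If all times contained in a comparison $e=(j,k)$ lie in $[t_0,t]$, then
$$\|X_e\|_{V_t^{-1}}\le\sqrt{c_e/\lambda}+2\nu_j+2\nu_k .$$

Lemmas 1 and 2 are proved in Appendix A.

**Lemma 3.** With probability at least $1-n^{-3}$, for all $N<k\le n$,
$$V_k\preceq KL^2\Big(Q+\sum_{e<k,\ e\text{ active}}X_eX_e^T\Big).$$

Lemma 3 is proved in Appendix B.

To permit restarts, we allow a run to begin at any deterministic time, provided that all earlier inputs are bounded by $U$. Time and the reference are then indexed from the start of the run.

**Lemma 4.** At the end of the probing phase, $H_N\succeq Q/K$. With probability at least $1-n^{-3}$, we have $\|\tilde\theta_k\|_{H_k}^2\le KL^2$ throughout the run.

Lemma 4 is proved in Appendix C.

**Theorem 1 (Regret of a run).** Under Assumptions 1–3, there are constants $K_0,K_1\ge1$, depending on the same quantities as $K$, with the following properties.

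(a) With probability at least $1-2n^{-3}$, the regret accumulated during the run is at most $K\lambda L^7$. It is always at most $Kn$.

(b) If $\lambda\ge K_1L^3\Gamma_n(r)$, the run does not expire.

**Proof.** Outputs are bounded. So the regret is at most $Kn$, and the probing phase costs at most $KL^2\mu$. For (a) we may therefore assume $n>N$ and $n\ge8\kappa_1^2$. We work on the events of Lemmas 3 and 4. In Steps 1 and 2 the constants $K$ do not depend on $K_0$.

*Step 1: no clipping occurs.* By Lemma 4, $\|\tilde\theta_i\|_1^2\le KL^3/\mu$ for $i\ge N$. Take $K_0$ so large that $\|\tilde\theta_i\|_1\le\epsilon:=1/(12\kappa_1)$.

Suppose that clipping first occurs at time $k>N$. Let $u^\circ$ be the unclipped input, so $|u^\circ|>U$, and consider the trajectory in which $u_k=u^\circ$. If $(j,i)$ is active with $j\ne\star$ and $i\le k$, then no comparison was executed at time $j$, and the target at time $j$ was $r_j$. The target at time $i$ is thus
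$$\phi_j^T\hat\theta_{i-1}=r_j+\phi_j^T(\tilde\theta_{j-1}-\tilde\theta_{i-1}). \tag{5}$$
Hence all targets up to time $k$ are bounded by $\bar r+2\epsilon U$.

By (3), each output of the tracking phase is within $\epsilon|u^\circ|+\kappa_1U/n$ of its target. The last $L$ outputs of the probing phase are bounded by $\kappa_1U_0+\kappa_1U/n$. Now use $u=G^{-1}y$, whose coefficients at lags $L$ and beyond have absolute sum at most $\kappa_1/n$. We obtain
$$|u^\circ|\le\kappa_1\big(\bar r+\kappa_1U_0+3\epsilon|u^\circ|\big)+2\kappa_1^2U/n\le\tfrac34|u^\circ|,$$
a contradiction. In particular, every active comparison produces an update.

*Step 2: the tracking error.* Let $T$ be the upper triangular $L\times L$ matrix with $T_{ij}=g_{j-i}$. The map $T^T$ multiplies polynomials by $G$ modulo $z^L$, and its inverse multiplies them by $1/G$. Parseval's identity on $|z|=1$ and $|z|=1/h$ therefore gives
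$$TQT^T\succeq\kappa^{-2}Q. \tag{6}$$
With $Y_k=[y_k,\dots,y_{k-L+1}]^T$, we have $Y_k=T\phi_k+\rho_k$, where $|\rho_{k,i}|\le\kappa_1Uh^{L-i}$ for $0\le i<L$. So $\|\rho_k\|_{D^{-1}}^2\le KL/n^2$. Define
$$\zeta_k=T\phi_k-R_k=Y_k-R_k-\rho_k,\qquad\zeta_\star=0 .$$

Let $J'_t=\sum_{k=N+1}^t(y_k-r_k)^2$. We show by induction that $J'_t\le\mu/L$ during the run. Assume this for $t-1$. Each error $y_i-r_i$ is bounded and occurs in at most $L$ of the vectors $Y_k-R_k$. Thus
$$\sum_{k=N+1}^t\|\zeta_k\|_{Q^{-1}}^2\le\frac{2L(J'_{t-1}+KL)}{\mu}+\frac{KL}n\le K. \tag{7}$$

For an active $e=(j,i)$, we have $X_e=T\psi_i-(\zeta_i-\zeta_j)$. Active comparisons share no time, so (7) gives, for $N<k\le t$,
$$\sum_{e<k,\ e\text{ active}}X_eX_e^T\preceq2T(H_{k-1}-H_N)T^T+KQ .$$
Together with Lemma 3, Lemma 4 and (6), this yields
$$V_k\preceq KL^2\,TH_{k-1}T^T .$$

Let $\epsilon_k=\max_{i\ge k-1}|\phi_k^T\tilde\theta_i|$, the maximum being over the run, and let $\epsilon_\star=0$. Since $H_i$ is nondecreasing, Lemma 4 gives
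$$\epsilon_k^2\le KL^2\|\phi_k\|^2_{H_{k-1}^{-1}}\le KL^4\|T\phi_k\|^2_{V_k^{-1}}\le KL^4\big(\ell_k+\|\zeta_k\|^2_{Q^{-1}}\big).$$
During the run, $\sum\ell_k\le\lambda+K$. Hence $\sum_{k=N+1}^t\epsilon_k^2\le K\lambda L^4$.

If the target at time $k$ is $r_k$, then $|y_k-r_k|\le\epsilon_k+K/n$. If $e=(j,k)$ is executed, (5) shows that this bound grows by at most $\sqrt{c_e}+2\epsilon_j$. Each $j\ne\star$ occurs in this way at most once. By Lemma 2(b), $J'_t\le K\lambda L^4$. For large $K_0$ this is at most $\mu/L=K_0\lambda L^4$. The induction is complete, and (a) follows.

*Step 3: expiry.* Continue the selection rule to time $n$. Let $(\lambda^*,x)$ minimize (2), with matrices $W_k$, and suppose $\lambda\ge\Gamma_n(r)$. For $k>N$ we have $D+\lambda^*I\preceq V_k$, and so
$$W_k\preceq\Big(1+\sum_{e<k}x_e\|X_e\|^2_{V_k^{-1}}\Big)V_k .$$
Comparisons containing a time in $[1,N]$ have total weight at most $N$, and each has $\|X_e\|^2_{V_k^{-1}}\le4L\bar r^2/\mu$. They contribute at most $KL^3$ to the sum. By Lemma 2 and the matching constraint, the others contribute at most
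$$\frac3\lambda\sum_ex_ec_e+12\sum_i\nu_i^2\le KL^2 .$$
Therefore $W_k\preceq K_1L^3V_k$ for some $K_1\ge1$. It follows that $\sum_k\ell_k\le K_1L^3\Gamma_n(r)$, which proves (b). ∎

**Theorem 2 (Minimax regret).** Under Assumptions 1–3, in each of Cases I and II, every reference $r$ and every $n\ge2$ satisfy
$$\frac{\Gamma_n(r)}{K\ln^5n}\le1+\mathcal J_n(r)\le K\,\Gamma_n(r)\ln^{10}n .$$

**Proof.** For the upper bound, apply Theorem 1 with $\lambda=K_1L^3\Gamma_n(r)$.

For the lower bound, take any controller with finite worst-case expected regret, and let $\lambda$ be one plus that regret. Apply the selection rule with $t_0=1$ and $\mu=\lambda$. Fix $t\le n$ and any $\Delta\in\mathbb R^L$ with
$$\|\Delta\|_{V_t}=\varepsilon:=\varepsilon_0/L,$$
where the constant $\varepsilon_0\le1/2$ is chosen below. Write $\Delta(z)=\sum_i\Delta_iz^i$, $\delta_k=\Delta^TR_k=\Delta(z)r_k$ and $\delta_\star=0$. Since $V_t\succeq D+\lambda I$,
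$$\max_{|z|\le1/h}|\Delta(z)|\le\sqrt L\,\varepsilon\le\tfrac12,\qquad\|\Delta\|_1^2\le L\varepsilon^2/\lambda. \tag{8}$$

*Step 1: $\delta_k$ is nearly a function of $r_k$.* By Lemma 2(c), every comparison $(j,k)$ with $k\le t$ satisfies
$$|\delta_k-\delta_j|\le\varepsilon\lambda^{-1/2}|r_k-r_j|+2\varepsilon\nu_j+2\varepsilon\nu_k. \tag{9}$$
For $k\le t$, let $\mathcal I_k=\{\star,1,\dots,t\}$ in Case I and $\mathcal I_k=\{\star,k\}$ in Case II. Adapting the extension formula of McShane (1934), put
$$\tau_k(y)=\min_{j\in\mathcal I_k}\big\{\delta_j+2\varepsilon\nu_j+\varepsilon\lambda^{-1/2}|y-r_j|\big\}.$$
This function is $\varepsilon\lambda^{-1/2}$-Lipschitz. For $i\in\mathcal I_k$, the choice $j=i$ gives $\tau_k(r_i)\le\delta_i+2\varepsilon\nu_i$, while (9) gives $\tau_k(r_i)\ge\delta_i-2\varepsilon\nu_i$. Hence
$$\tau_k(C)=0,\qquad|\tau_k(r_k)-\delta_k|\le2\varepsilon\nu_k. \tag{10}$$
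Set $\tau_k=\tau_t$ for $k>t$. In Case I, $\tau_k$ does not depend on $k$.

*Step 2: two systems.* Under $P$, let $G=1$ and let the noise be i.i.d. $N(0,\sigma^2)$. Under $P'$, let $G=1/(1-\Delta)$ and let the noises be independent with distribution functions
$$F_k(x)=\Phi\Big(\frac{x+\tau_k(C-x)}{\sigma}\Big).$$
Both models satisfy Assumption 1, by (8). The map $x\mapsto x+\tau_k(C-x)$ fixes zero and has slopes in $[1/2,3/2]$. So $F_k$ has median zero and density at least $\frac1{2\sigma}\Phi'(\frac{3x}{2\sigma})\ge f_0(x)$. Thus Assumption 3 holds under both $P$ and $P'$. In particular, the noise is i.i.d. in Case I.

Regard $P$ and $P'$ as laws of the internal randomness and $s_1,\dots,s_t$. These data determine $u$ and $y'=(1-\Delta)^{-1}u$ up to time $t$. Given the past, the probability of $s_k=1$ is $\Phi((C-u_k)/\sigma)$ under $P$ and $\Phi((C-y'_k+\tau_k(y'_k))/\sigma)$ under $P'$. The numerators differ by
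$$\Delta(z)y'_k-\tau_k(y'_k)=\Delta(z)(y'_k-r_k)+[\delta_k-\tau_k(r_k)]+[\tau_k(r_k)-\tau_k(y'_k)].$$

By data processing from unit-variance normal laws, the Kullback–Leibler divergence between Bernoulli laws with means $\Phi(a)$ and $\Phi(b)$ is at most $(a-b)^2/2$. Also $E'\sum_{k\le t}(y'_k-r_k)^2\le\lambda$. The chain rule, (8), (10) and Lemma 2(b) now give
$$\mathrm{KL}(P'\|P)\le\frac3{2\sigma^2}\Big(\|\Delta\|_1^2\lambda+4\varepsilon^2\sum_k\nu_k^2+\varepsilon^2\Big)\le K\varepsilon_0^2 .$$
Fix $\varepsilon_0$ so that this is at most $1/2$. By Pinsker's inequality, $P$ and $P'$ differ by at most $1/2$ on every event.

*Step 3: conclusion.* Here norms of sequences are Euclidean norms over $1,\dots,t$. By Markov's inequality,
$$P(\|u-r\|^2\le8\lambda)\ge\tfrac78,\qquad P'(\|y'-r\|^2\le8\lambda)\ge\tfrac78 .$$
The first event has $P'$-probability at least $3/8$, so some input sequence satisfies both inequalities. Since $\delta=(1-\Delta)(y'-r)-(u-r)$, we get
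$$\|\delta\|^2\le(5/2)^2\cdot8\lambda=50\lambda .$$

As $\Delta$ was arbitrary, $\sum_{k\le t}R_kR_k^T\preceq50\lambda\varepsilon^{-2}V_t$. Consequently,
$$D+\sum_{k<t}R_kR_k^T\preceq K\lambda L^2V_t\qquad\text{for every }t\le n .$$
Lemma 1 then gives $\sum_t\ell_t\le K\lambda L^4$.

Give weight $1/M$ to each selected comparison. By Lemma 2(a) this is a fractional matching, and its matrices in (2) satisfy $W_k\succeq V_k/M$. Therefore
$$\Gamma_n(r)\le\lambda+K\lambda L^2+KM\lambda L^4\le K\lambda L^5 .$$
Taking the infimum over controllers completes the proof. ∎

We next remove the knowledge of the horizon and of $\Gamma_n(r)$. Set $u_1=0$ and divide time into epochs $(m/2,m]$ with $m=2,4,8,\dots$. In each epoch, perform runs with horizon $m$ and budgets $1,2,4,\dots$. Start a new run whenever one expires, and stop at the end of the epoch. At time $k$, this controller has used only $r_1,\dots,r_k$.

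Write $r^{(t)}=\{r_{t+k}\}_{k\ge1}$ and
$$\bar\Gamma_n(r)=\max\{\Gamma_m(r^{(t)}):2\le m\le2n,\ 0\le t\le m\}.$$

**Theorem 3 (Unknown horizon and future reference).** Under Assumptions 1–3, this controller satisfies, for every reference and every $n\ge2$,
$$EJ_n\le K\bar\Gamma_n(r)\ln^{11}n .$$
Moreover, $J_n=O(\bar\Gamma_n(r)\ln^{11}n)$ almost surely.

**Proof.** Expiry depends only on the reference, so runs begin at deterministic times and Theorem 1 applies to each. Consider an epoch with $m\le2n$. By Theorem 1(b), its budgets sum to at most $K\bar\Gamma_n(r)\ln^3n$. It contains at most $m$ runs, so the bounds of Theorem 1(a) all hold except with probability $2m^{-2}$. When they hold, the epoch costs at most $K\bar\Gamma_n(r)\ln^{10}n$. Otherwise it costs at most $Km$. Summing over the $O(\ln n)$ epochs gives the first claim, and the Borel–Cantelli lemma gives the second. ∎

By Theorem 2, on any family of references closed under the shifts $r\mapsto r^{(t)}$, the worst expected regret of this controller is at most $K\ln^{16}n\,(1+\sup_r\mathcal J_{2n}(r))$.

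**Remark 3.** Suppose that the distribution function $F$ in Case I is known. Take $\mu=K_0L^3$, always aim at $r_k$ after the probing phase, and update at every such step with $\psi_k=\phi_k$ and with $F(C-\phi_k^T\hat\theta_{k-1})$ in place of $s_j$. Lemma 4, with the natural filtration, and Step 1 of Theorem 1 hold with the same proofs. By Lemma 1 the tracking phase costs at most
$$K+KL^2\sum_k\|\phi_k\|^2_{H_{k-1}^{-1}}\le KL^4 .$$
Adding the probing phase gives $EJ_n\le K\ln^5n$ for every reference.

**Remark 4.** An unknown variance is already enough to lose this rate. Let $r_k\equiv a\notin\{0,C\}$. In Steps 2 and 3 of Theorem 2, take the constant $\Delta=\varepsilon_0/\sqrt\lambda$ and the linear function $\tau(y)=\Delta\,a(y-C)/(a-C)$. Both noises are then centered Gaussian, and the divergence is at most $1/2$ for a small $\varepsilon_0$ depending on $a$. Step 3 gives $na^2\Delta^2\le50\lambda$. So the regret is at least of order $\sqrt n$, even for a pure gain in Gaussian noise of unknown variance.

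## 5 Examples

We illustrate the theorems by evaluating (2) analytically. In this section $K$ may also depend on the parameters of the reference, and $n$ is large.

Say that $r$ has *exponent* $\beta$ if $\Gamma_n(r)\ge n^\beta/K$ and $\bar\Gamma_n(r)\le n^\beta(\ln n)^K$. Then $1+\mathcal J_n(r)$ is $n^\beta$ up to logarithmic factors, and the controller of Theorem 3 attains this rate.

**Theorem 4 (Regret exponents).** The following hold in both Cases I and II, except where a case is named.

(a) If $\inf_k|r_k-C|>0$ and $\liminf_n\frac1n\sum_{k\le n}r_k^2>0$, the exponent is $1/2$.

(b) Let $r$ have period $p$, and put $\bar R_k=[r_k,\dots,r_{k-p+1}]^T$ for $k\ge p$. Let $\mathcal X$ be the span of the $\bar R_k$ with $r_k=C$ and, in Case I, of the $\bar R_k-\bar R_j$ with $r_k=r_j$. The exponent is $0$ if $\mathcal X$ contains every $\bar R_k$, and $1/2$ otherwise.

(c) Let the $r_k$ be bounded and i.i.d., with $w^\alpha/K\le P(|r_k-C|\le w)\le Kw^\alpha$ for some $\alpha>0$ and all small $w$. Almost every realization has exponent $\alpha/(2+2\alpha)$.

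(d) For almost every $\omega$ and every $\varphi$, the reference $r_k=a\cos(\omega k+\varphi)$ has the following exponent.

| Amplitude | Case I | Case II |
|---|---|---|
| $0<\lvert a\rvert<\lvert C\rvert$ | $1/2$ | $1/2$ |
| $\lvert a\rvert=\lvert C\rvert$ | $1/6$ | $3/8$ |
| $\lvert a\rvert>\lvert C\rvert$ | $1/4$ | $1/4$ |

**Proof.** Write $\Gamma=\Gamma_n(r)$. We first give general lower and upper estimates.

At a minimizer of (2), the inequality $(v^TR_k)^2\le\|v\|_{W_k}^2R_k^TW_k^{-1}R_k$ gives
$$\sum_k(v^TR_k)^2\le\Gamma\Big(\Gamma\|v\|^2+\|v\|_D^2+\sum_ex_e(v^TX_e)^2\Big). \tag{11}$$
Take $v=[1,0,\dots,0]^T$. A comparison of two times then has $(v^TX_e)^2=c_e$. Let $N_n(w)=\#\{k\le n:|r_k-C|\le w\}$. The comparisons with $\star$ have total weight at most $N_n(w)+\Gamma/w^2$. So, for $0<w\le1$,
$$\sum_kr_k^2\le K\Gamma\big(\Gamma/w^2+N_n(w)\big). \tag{12}$$

For the upper estimate, split the times $L,\dots,n$ into consecutive windows of length $m$. Suppose that a fractional matching is such that the comparisons inside each complete window satisfy $\sum x_eX_eX_e^T\succeq b\,R_kR_k^T$ for all $L\le k\le n$. After $i$ windows we have $R_k^TW_k^{-1}R_k\le1/(ib)$. Taking $\lambda=\sqrt{L(L+m)}$ to handle the first $L+m$ times, we get
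$$\Gamma\le K\sqrt{L(L+m)}+\sum_ex_ec_e+\frac mb(1+\ln n). \tag{13}$$
The constructions below are uniform over shifts $t\le n$, so they also bound $\bar\Gamma_n$.

(a) Use Remark 2, and (12) with a small fixed $w$.

(b) For $k\ge L\ge p$, the vector $R_k$ is a fixed linear image of $\bar R_k$. If $\mathcal X$ contains every $\bar R_k$, take $m=p$ and give weight $1/p$ to each comparison of zero cost inside a window. Then (13) applies with $b\ge1/K$.

Otherwise choose $v\perp\mathcal X$ with $v^T\bar R_k\neq0$ for some $k$, and pad it with zeros. Nonzero costs are bounded away from zero. Hence $(v^TX_e)^2\le Kc_e$, except for comparisons containing a time less than $p$, whose total weight is at most $p$. By (11), $n\le K\Gamma^2$. Remark 2 gives the upper bound.

(c) Let $w=n^{-1/(2+2\alpha)}$. By the Chernoff bound and the Borel–Cantelli lemma, $N_{2n}(w)\le Knw^\alpha$ for all large $n$, almost surely. Then (12) gives the lower bound.

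Give weight one to $(\star,k)$ whenever $|r_k-C|\le w$. The cost is at most $Knw^{2+\alpha}$. Conditionally on this event, the mean $C'$ of $r_k$ has $|C'|\ge|C|/2$. For $k\ge L$, the conditional second moment of $v^TR_k$ is at least
$$\operatorname{Var}(r_1)\sum_{i\ge1}v_i^2+\Big(C'v_0+Er_1\sum_{i\ge1}v_i\Big)^2\ge\frac{\|v\|^2}{KL}.$$
Take $m=\lceil w^{-\alpha}L^5\rceil$ and consider every $L$th time of a window. The corresponding terms $x_eX_eX_e^T$ are independent, have norm at most $L\bar r^2$, and have expected sum $\succeq L^3I/K$. By (15) in Appendix B, their sum is $\succeq L\bar r^2I$ except with probability $Le^{-L^2/K}$. Almost surely, this holds for all windows in $[L,2n]$ and all large $n$. Apply (13) with $b=1$.

(d) The first row follows from (a). For the others we may assume $aC>0$. Let $t_k\in(-\pi,\pi]$ be $\omega k+\varphi$ modulo $2\pi$. We use Khinchin's discrepancy theorem (see Kuipers and Niederreiter, 1974). For almost every $\omega$, any $m\ge2$ consecutive phases put $m|\mathcal A|/(2\pi)+O(\ln^2m)$ points in an arc $\mathcal A$, uniformly in the arc and in $\varphi$.

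For $k\ge L$, the vector $R_k$ is a fixed linear image of the unit vector $\chi_k=[\cos t_k,\sin t_k]^T$. So in (13) we may take for $b$ a lower bound on the least eigenvalue of the corresponding $2\times2$ window matrices. Let $m=\lceil n^{1/3}\rceil$. For a small $\eta\ge n^{-1/4}$, give weight $1/2$ to $(\star,k)$ whenever $t_k$ is within $\eta$ of $\pm\arccos(C/a)$.

*Crossing.* If $|a|>|C|$, the two crossing phases give linearly independent vectors $\chi$, because $C\ne0$. Hence $b\ge m\eta/K$, and the cost is at most $Kn\eta^3$. Take $\eta=n^{-1/4}$ in (13). For the lower bound, use (12) with $w=n^{-1/4}$ and $N_n(w)\le Knw$.

*Touching, Case II.* If $a=C$, the cost is at most $Kn\eta^5$. Let $v=[v_1,v_2]^T$ be a unit vector. On one of the arcs $\pm[\eta/2,\eta]$, the terms $v_1\cos t$ and $v_2\sin t$ have the same sign. The quadratic form of each window matrix is therefore at least
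$$m\eta(v_1^2+\eta^2v_2^2)/K. \tag{14}$$
Thus $b\ge m\eta^3/K$, and $\eta=n^{-1/8}$ gives the upper bound.

For the lower bound, apply (11) to the filter
$$v^TR_k=\frac{r_{k-1}-r_k\cos\omega}{a\sin\omega}=\sin t_k,\qquad k\ge2 .$$
We have $\sin^2t\le\eta^2I_{\{|t|\le\eta\}}+K(1-\cos t)^2/\eta^2$. It follows that $n\le K\Gamma(n\eta^3+\Gamma/\eta^2)$, and so $\Gamma\ge n^{3/8}/K$.

*Touching, Case I.* Take $\eta=n^{-1/6}$. In a window $\{i+1,\dots,i+m\}$, choose an integer $S\in(2i+m,2i+3m/2]$ with $\omega S+2\varphi$ within $K\ln^2n/m$ of $2\pi\mathbb Z$. Add weight $\eta$ on each comparison $(j,k)$ in the window with $j+k=S$. These comparisons are disjoint, and $k$ runs over at least $m/4-1$ consecutive times. They satisfy
$$\chi_k-\chi_j=[0,\ 2\sin t_k]^T+O(\ln^2n/m).$$
Their total cost over all windows is at most $Kn\eta\ln^4n/m^2\le Kn^{1/6}\ln^4n$. In each window they add at least $m\eta(v_2^2-o(1))/K$ to (14). Hence $b\ge m\eta/K$, and (13) gives the upper bound. For the lower bound, use (12) with $w=n^{-1/3}$ and $N_n(w)\le Kn\sqrt w$. ∎

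For instance, by (b) the reference $C,0,-C,0,\dots$ has exponent $0$ in Case I and $1/2$ in Case II. Knowing only that the noise is i.i.d. can therefore reduce the regret from order $\sqrt n$ to a power of $\ln n$.

## 6 Conclusions

For stable minimum-phase ARMA models of unrestricted order with known prior bounds, we have determined the minimax tracking regret of a fixed binary sensor under unknown median-zero noise, up to logarithmic factors and for every bounded reference. The regret is governed by how cheaply the reference can be matched with the threshold and, for i.i.d. noise, with its own past. One selection rule supplies both the controller and the lower bound.

Several questions remain. We have not optimized the constants or the logarithmic powers, and the probing phase would need tuning for practical use. The lower bound allows models of order comparable to $\ln n$ and densities that need not be smooth. Fixed small orders or uniform smoothness may permit smaller regret for some references. Non-minimum-phase models and quantizers with several thresholds are not covered.

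## Appendix

### A Proofs of Lemmas 1 and 2

In Lemma 1, each $a_k=v_k^TS_{k-1}^{-1}v_k$ is at most $\|v_k\|^2_{D^{-1}}\le K$. Hence
$$\sum_ka_k\le K\sum_k\ln(1+a_k)=K\ln\frac{\det S_n}{\det S_0}\le KL\ln(1+Kn)\le KL^2 .$$

We turn to Lemma 2.

(a) Every score is at most $\|X_e\|_{D^{-1}}\le\bar w$. A time is the later member of at most one selected comparison. Its mark starts at $1/n$ or more. Whenever it is selected as the earlier member, its mark more than doubles and becomes a score. This happens at most $M-1$ times.

(b) By Lemma 1, the selected scores satisfy $\sum w_e^2\le KL^2$. Each mark is either $1/n$ or the score of a selected comparison containing that time. So $\sum\nu_k^2\le1+2\sum w_e^2$. Eligibility gives $c_e\le\lambda w_e^2$.

(c) If $e=(j,k)$ was not eligible at time $k$, then $w_e\le\max\{\sqrt{c_e/\lambda},2\nu_j\}$. If it was eligible, then $w_e\le\nu_k$, because a comparison of largest score was selected. Marks never decrease and $V_t\succeq V_k$, so the claim follows. ∎

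### B Proof of Lemma 3

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Let $Y_i$ be independent positive semidefinite $L\times L$ matrices with $S=E\sum_iY_i\succ0$ and $Y_i\preceq S/q$. Then
$$P\Big(\sum_iY_i\not\succeq S/2\Big)\le Le^{-q/8}. \tag{15}$$

By Lemma 2(a), each selected comparison is active with probability at least $M^{-2}$ and shares a time with at most $2M-2$ others. Greedy colouring splits the selected comparisons into at most $2M$ classes, within which no two share a time. Within a class, the events of being active are independent.

Fix a class and a time $k$. Apply (15) to the matrices $I_{\{e\text{ active}\}}X_eX_e^T$, for $e<k$ in the class, together with $q=\lceil8\ln(2MLn^4)\rceil$ copies of $4L\bar r^2I$. The hypothesis holds because $\|X_e\|^2\le4L\bar r^2$. A union bound over the classes and over $k$ leaves a failure probability of at most $n^{-3}$. Summing over the classes gives
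$$\frac1{2M^2}\sum_{e<k,\ e\text{ selected}}X_eX_e^T\preceq\sum_{e<k,\ e\text{ active}}X_eX_e^T+8MqL\bar r^2I .$$
Since $M\le KL$ and $MqL\le KL^3\le K\mu$, the lemma follows. ∎

### C Proof of Lemma 4

For $v\in\mathbb R^L$, a block of type $0$ ends with $v^T\psi_k=av_0$, where $|a|\ge|C|/\kappa$. A block of type $i$ ends with $v^T\psi_k=a'v_0+v_i$, where $|a'|\le U_0$. The squares of these two numbers sum to at least $(v_0^2+v_i^2)/K$. So each cycle adds at least $I/K$ to $H_k$, and $H_N\succeq Q/K$.

Let $\mathcal H_k$ be generated by the history before the run, all labels, and the following noises. In Case II, include $d_1,\dots,d_k$. In Case I, include only those $d_i$ for which $i$ belongs to a comparison executed by time $k$. The algorithm has used no other bits. So the inputs and outputs up to time $k$ are $\mathcal H_{k-1}$-measurable, as is the event that an update occurs at time $k$.

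In Case I, the schedule of executed comparisons is deterministic given the labels, and no time is used twice. The noises in a comparison executed at time $k$ therefore still have their common distribution $F$, conditionally on $\mathcal H_{k-1}$.

At an update with comparison $(j,k)$, put
$$\xi_k=s_j-s_k,\qquad m_k=E[\xi_k\mid\mathcal H_{k-1}],\qquad\eta_k=\psi_k^T\tilde\theta_{k-1}.$$
If $j=\star$, then $m_k=\frac12-F_k(C-y_k)$, with $F_k=F$ in Case I. Otherwise $m_k=F(C-y_j)-F(C-y_k)$. In both cases, Assumption 3 gives
$$\gamma(y_k-y_j)m_k\ge(y_k-y_j)^2 .$$
By (3) and the choice of target, $|y_k-y_j-\eta_k|\le K/n$. All these quantities are bounded, so
$$\gamma\eta_km_k\ge\eta_k^2-K/n .$$

Let $Z_k=\|\tilde\theta_k\|^2_{H_k}$. By (4) and nonexpansiveness,
$$
\begin{aligned}
Z_k&\le Z_{k-1}+\eta_k^2-2\gamma\eta_k\xi_k+\gamma^2\psi_k^TH_k^{-1}\psi_k\\
&\le Z_{k-1}+\big[-\eta_k^2-2\gamma\eta_k(\xi_k-m_k)\big]+\gamma^2\psi_k^TH_{k-1}^{-1}\psi_k+K/n .
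\end{aligned}
$$
Let $S_k$ be the sum of the bracketed terms over the updates up to time $k$. Since $|\xi_k|\le1$, Hoeffding's lemma shows that $\exp(S_k/(2\gamma^2))$ is a supermartingale. By Ville's inequality, $S_k\le6\gamma^2\ln n$ for all $k$, with probability at least $1-n^{-3}$. Finally, $Z_0\le4\kappa^2$, and Lemma 1 bounds the remaining sum by $KL^2$. ∎
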